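# A SQUARE-ROOT THRESHOLD FOR COEFFICIENT-DEPTH BLINDSPOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Topological networks combine local refinement with global homology summaries. Both channels can miss the same pair of complexes: order-$k$ observations agree, and homology agrees over every field and over $\mathbb Z/p^j$ for $j<s$, yet differs over $\mathbb Z/p^s$. The known examples have $O(k^2p^{4s})$ cells. We determine the least size of such a pair among simplicial and cubical complexes of dimension at most two. For every prime $p$, depth $s\ge2$ and order $k\ge20$, it is $\Theta(kp^2+s\log p)$, with absolute constants. For $k=1$ it is $\Theta(s\log p)$. Local message passing therefore has $N$-cell blindspots at primes exponential in $N$, whereas order 20 has none once $p^2>114N$. The lower bound comes from a theorem on sparse matrices. For a structure with unary and binary relations, having $m$ elements and adjacent pairs in total, $7+10m/p^2$ counting variables determine the relation matrices up to simultaneous similarity over $\mathbb Z_{(p)}$. Orders 2 through 19 remain open.

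## 1 INTRODUCTION

Topological message passing exchanges features between incident cells of a complex. It can miss homology (Eitan et al., 2025), and its higher-order versions are bounded by counting logic (Akbari et al., 2026). Supplying homology as a side input helps only up to the chosen coefficient precision. Anonymous (2027) constructs, for every prime $p$, depth $s\ge2$ and order $k$, a pair that defeats both channels until the coefficients reach $\mathbb Z/p^s$.

Those pairs have $O((k+3)^2p^{4s})$ cells (Proposition 127 there). The only accompanying lower bound is that the cell count must exceed $k$. This leaves open which primes and depths can be hidden in an input of a given size. Torsion alone is a weak restriction, since an $N$-cell complex can have torsion at a prime exponential in $N$ (Newman, 2018).

Algebraic methods give a first restriction. Semisimplicity of a coherent algebra in characteristic $p$ is decided by its Frame number (Sharafdini, 2008), and always holds when $p$ exceeds the number of points. Dawar et al. (2019) use semisimplicity to simulate linear algebra by counting, on Cai–Fürer–Immerman structures of a different characteristic. Without it, intersection numbers need not determine $p$-ranks (Peeters, 2002). We must handle arbitrary inputs whose coherent algebras are not semisimple modulo $p$.

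Our contributions are:

- *The optimal witness size.* In dimension at most two, the smallest blindspot has $\Theta(kp^2+s\log p)$ cells for $k\ge20$, and $\Theta(s\log p)$ cells for $k=1$ (Theorem 2).
- *A threshold for hidden primes.* For $k\ge20$, refinement of these complexes determines homology at every depth for all primes above a constant times $\sqrt{N/k}$. This is sharp up to the constant (Theorem 3, Corollary 5).
- *A similarity theorem for sparse matrices.* For binary structures of size $m$, $O(1+m/p^2)$ counting variables determine $p$-local similarity, with no restriction on $p$ (Theorem 4). Hence the quadratic size of the standard modulo-$p$ gadgets is necessary (Corollary 6).

The lower bound is the main work. Its choice of parameters adapts Zemlyachenko's valence reduction (Zemlyachenko et al., 1985), and its new steps are integral averaging and gluing. The upper bound combines known tools: affine gadgets (Cai et al., 1992; Atserias et al., 2007; Grädel & Pakusa, 2015), repeated doubling (Newman, 2018, following Speyer), and the relator discs of Anonymous (2027).

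## 2 OBSERVATION MODEL

An *input* is a finite regular cell complex of dimension at most two whose 2-cells are triangles or squares. Its size is its number of nonempty cells. The structure $I(X)$ consists of these cells, with dimension and strict containment. We write $\mathsf C^r$ for first-order logic with counting quantifiers and $r$ variables, and $\mathbb Z_{(p)}$ for the rationals with denominator prime to $p$.

We use the two profiles of Anonymous (2027, Definitions 1–2).

For $k=1$, a cell is first coloured by its dimension. Each round appends the colour multisets of its facets and cofacets. It also appends two multisets of (neighbour, mediator) colour pairs, for same-dimensional neighbours through a common facet or a common cofacet.

For $k\ge2$, a $k$-tuple $u$ is first coloured by its atomic type in dimension, equality and these four neighbourhood relations. Each round appends a multiset indexed by all pairs of cells $(\alpha,\beta)$. Its entry records the atomic type of $(u,\alpha,\beta)$ and the colours obtained by substituting $\alpha$, or $\beta$, into each position of $u$.

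The observation $\mathsf{Obs}_k(X)$ is the sequence of colour histograms. We need two implications:

$$I(X)\equiv_{\mathsf C^{k+3}}I(Y)\ \Longrightarrow\ \mathsf{Obs}_k(X)=\mathsf{Obs}_k(Y)\qquad(k\ge1),\tag{1}$$

$$\mathsf{Obs}_k(X)=\mathsf{Obs}_k(Y)\ \Longrightarrow\ I(X)\equiv_{\mathsf C^{k+1}}I(Y)\qquad(k\ge2).\tag{2}$$

The first is Theorems 84 and 89 of Anonymous (2027). For the second, the entries with $\alpha=\beta$ contain the $k$-dimensional Weisfeiler–Leman update, which decides $\mathsf C^{k+1}$-equivalence (Cai et al., 1992). Containment is definable from the facet relation with three variables.

**Definition 1 (Blindspot).** A *$(p,s,k)$-blindspot* is a pair of inputs with equal $\mathsf{Obs}_k$, whose homology agrees in every degree over every field and over $\mathbb Z/p^j$ for $j<s$, but whose first homology over $\mathbb Z/p^s$ differs. Both inputs have the same size. Let $N^*(p,s,k)$ be the least such size.

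## 3 WITNESS SIZE AND THE DETERMINATION THEOREM

### 3.1 The size theorem

**Theorem 2 (Optimal witness size).** *There are absolute constants $c,C>0$ such that, for every prime $p$ and every $s\ge2$:*

1. *for $k\ge20$, $\;c(kp^2+s\log p)\le N^*(p,s,k)\le C(kp^2+s\log p)$, and the upper bound holds for all $k\ge1$;*
2. *$c\,s\log p\le N^*(p,s,1)\le C\,s\log p$.*

*The upper bounds are attained by connected pure simplicial 2-complexes. Their chain complexes are isomorphic over $\mathbb Z/p^{s-1}$ and over $\mathbb Z[1/p]$, and for some $b\ge0$,*

$$H_1(X;\mathbb Z)\cong\mathbb Z^b\oplus(\mathbb Z/p^s)^2,\qquad H_1(Y;\mathbb Z)\cong\mathbb Z^b\oplus\mathbb Z/p^s\oplus\mathbb Z/p^{s-1}.\tag{3}$$

*Item 1 also holds when inputs are restricted to two-dimensional full Boolean-interval cube complexes of height-four lattices.*

The witnesses thus keep the equal torsion exponents and shallow chain isomorphism of the original construction.

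### 3.2 The determination theorem

**Theorem 3 (Determination at $p$).** *Let $X,Y$ be $N$-cell inputs with equal $\mathsf{Obs}_k$, where*

$$k\ \ge\ 15\lfloor114N/p^2\rfloor+20 .$$

*Then the chain complexes of their barycentric subdivisions are isomorphic over $\mathbb Z_{(p)}$. If the observation includes cell colours, the isomorphism respects every filtration by subcomplexes specified by those colours.*

Under this hypothesis, homology agrees over every $\mathbb Z/p^j$. So does persistent homology over $\mathbb F_p$ for the stated filtrations.

A *binary structure* is a finite structure with unary and binary relations. Each relation has a 0/1 matrix, diagonal in the unary case. Two distinct elements are *adjacent* if some relation holds between them in either order. The *size* is the number of elements plus the number of adjacent unordered pairs.

**Theorem 4 (Sparse similarity).** *Let two binary structures of size $m$ be $\mathsf C^r$-equivalent, where $r\ge5\lfloor2m/p^2\rfloor+7$. Then there is an integer matrix $T$, with determinant prime to $p$, such that $TA=A'T$ for every pair $A,A'$ of corresponding relation matrices.*

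**Corollary 5 (Hidden primes).**

1. *Let $k\ge20$. Among inputs with at most $N$ cells, $\mathsf{Obs}_k$ and the homology over $\mathbb Z_{(p)}$ for all $p<185\sqrt{N/k}$ determine integral homology. For an absolute $c'>0$, this fails if any one prime $p\le c'\sqrt{N/k}$ is omitted.*
2. *For $k=1$ and large $N$, the largest prime admitting a blindspot with at most $N$ cells is $2^{\Theta(N)}$.*

Encode a linear system as a binary structure with one element per variable, one per equation, and one for the right-hand side. Unary relations mark these three sorts, and there is one binary relation per nonzero coefficient value.

**Corollary 6 (Linear systems).** *Solvability of a size-$m$ system over $\mathbb Z/p^s$ is determined by its $\mathsf C^r$-theory for $r\ge7+10m/p^2$. For every $p$ and $r$, there are $\mathsf C^r$-equivalent systems over $\mathbb F_p$ of size $O(rp^2)$, exactly one of which is solvable.*

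## 4 CONSTRUCTION AND PROOF OVERVIEW

### 4.1 The similarity theorem

Call an element *heavy* if its degree is at least $p$. There are at most $2m/p$ heavy elements. Making their class sizes prime to $p$ costs roughly one parameter per $p$ of them, which explains the bound $m/p^2$. Each component of the remaining graph has degrees below $p$, so it becomes semisimple after one of its elements is named.

There can be far too many components to name an element in each. Averaging over them instead may divide by $p$. We replace that average by a $p$-integral combination with the same effect on the relevant heavy elements.

| | Requirement | Proof |
|---|---|---|
| O1 | Few parameters make heavy class sizes prime to $p$ and remove all class sizes divisible by $p^2$. | A.2 |
| O2 | The heavy part and each remaining component are separately determined. | A.3–A.4 |
| O3 | The required averages have $p$-integral replacements. | B |
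| O4 | Maps on the heavy part extend, and the leftover summands cancel. | C |

### 4.2 From matrices to complexes

*Proof of Theorem 3.* Form a binary structure whose elements are the nonempty chains of cells under containment. Colour each chain by its length and by the colour of its largest cell. Two relations record deletion of an entry in an even or an odd position. Their difference is the boundary matrix of the barycentric subdivision.

A square is the largest cell of 17 chains, which have 40 facets in total. Other cells contribute less, so $m\le57N$.

Each chain is a tuple of at most three cells, and the relations are quantifier-free in these tuples. Tuple counts are expressible with unary counting on the same variables (Anonymous, 2027, Lemma 36). Thus $\mathsf C^{3r}$-equivalence of the inputs gives $\mathsf C^r$-equivalence of these structures. By (2), we may take $r=5\lfloor114N/p^2\rfloor+7$. The matrix of Theorem 4 commutes with the boundary and preserves lengths and colours. ∎

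### 4.3 Size bounds and consequences

*Proof of Theorem 2.* Suppose $k\ge20$, and two $N$-cell inputs have equal $\mathsf{Obs}_k$ but different homology over $\mathbb Z_{(p)}$. Theorem 3 gives $15\lfloor114N/p^2\rfloor\ge k-19\ge k/20$. Hence

$$N\ge kp^2/34200.\tag{4}$$

For any $k$, one member of a blindspot has an element of order $p^s$ in integral $H_1$. Otherwise the common rational rank and the common group $H_1\otimes\mathbb Z/p^{s-1}$ would determine $H_1\otimes\mathbb Z/p^s$.

The torsion order of $H_1$ divides a nonzero minor of $\partial_2$, whose columns have norm at most 2. Hadamard's inequality, as in Kalai (1983), gives $p^s\le2^N$. Together with (4), this proves both lower bounds.

The upper bounds follow from (1), Lemma 14 and Propositions 15–16. For lattices, use the two-guard lift of Anonymous (2027, Theorems 53 and 63). It has linear size, adds the same number of free circles to both complexes, and turns $\mathsf C^{2r}$-equivalence into $\mathsf C^r$-equivalence. Apply it to Proposition 15 with $2(k+3)$ variables. ∎

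*Proof of Corollary 5.* Finitely generated abelian groups are determined by their localizations, so (4) gives the first assertion. The witnesses with $s=2$ have $O(kp^2)$ cells and differ only at $p$. Item 2 follows from Theorem 2 and Bertrand's postulate. ∎

*Proof of Corollary 6.* The matrix $T$ has one invertible block for each sort. These blocks transform one system into the other, up to a unit on the right-hand side. The examples are given after Proposition 15. ∎

## 5 CONCLUSION

For two-dimensional inputs and $k\ge20$, the prime and the structural order contribute $kp^2$ to the size of a blindspot. Depth adds only the $s\log p$ cells needed to carry the torsion. The $p^2$ cost is absent for local message passing.

We have not located the order at which it first appears. For $2\le k\le19$, our bounds are $\Omega(s\log p)$ and $O(p^2+s\log p)$. The numerical constants are not optimized. The results concern the information in the observations, and make no claim about training.

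## APPENDIX OVERVIEW

A **Types and semisimple pieces.** Parameters, averaging matrices and coherent algebras.
B **Integral averaging.** Removing the denominator $p$.
C **Gluing.** Extension, cancellation and the proof of Theorem 4.
D **Small witnesses.** The constructions for order $k$ and order one.

## A TYPES AND SEMISIMPLE PIECES

### A.1 Conventions

In Appendices A–C, fix the structures of Theorem 4. Primed symbols refer to the second structure. The first has universe $\Omega$, with $m_0$ elements and $m_1$ adjacent pairs. Put $M=\lfloor2m/p^2\rfloor$ and $r=5M+7$.

Let $R=\mathbb Z_p$ be the $p$-adic integers. Matrices have entries in $\mathbb Q_p$, and *integral* means that the entries lie in $R$. A *lattice* is a module that is free of finite rank over $R$. We use idempotent lifting and the Krull–Schmidt theorem for finite $R$-algebras (Curtis & Reiner, 1981, §6).

Let $D$ be the set of heavy elements. A *component* is a connected component of the adjacency graph on $\Omega\setminus D$. It is adjacent to $d\in D$ if one of its elements is. Enlarge the structure by one new element for each component, together with a membership relation. Degrees always refer to the original graph.

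**Lemma 7 (Components as elements).** *The enlarged structures are $\mathsf C^r$-equivalent.*

*Proof.* On structures with $m_0$ elements, membership in the same component is definable with three variables. Translate a component variable by a variable naming any of its members. The number of components satisfying a formula is $\sum_j n_j/j$, where $n_j$ counts the elements that satisfy the translation and lie in components of size $j$. A threshold for this sum is a Boolean combination of unary counts. Since $r\ge3$, no new variable is needed. ∎

For a tuple $b$ of length at most $r$ in either enlarged structure, $\operatorname{tp}(b)$ is the set of $\mathsf C^r$ formulas that it satisfies. A type determines the types of subtuples and the number of extensions of each type.

The *class* $[x]_b$ consists of all $y$ with $\operatorname{tp}(by)=\operatorname{tp}(bx)$. Here $x$ may be a tuple. Counting the class of a pair in two ways gives

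$$|[x]_b|\,|[y]_{bx}|=|[y]_b|\,|[x]_{by}|.\tag{5}$$

A set, vector or matrix is *$b$-definable* if its entries depend only on types over $b$. It can be *transported* to any tuple with the same type as $b$. Products of $b$-definable matrices are $b$-definable, and transport respects products and traces. These rules apply whenever the tuples involved have length at most $r$.

### A.2 Choice of parameters

For $d\in D$, put $t(d)=\min\{\lfloor\deg(d)/p\rfloor,M\}$.

**Lemma 8 (Parameters).** *There is a tuple $a$ of length at most $4M$ such that:*

*(i) for $|b|\le2$, no class of single elements over $ab$ has size divisible by $p^2$;*

*(ii) for $d\in D$ and $|b|\le2+t(d)$, the size of $[d]_{ab}$ is prime to $p$.*

*Proof.* Start with the empty tuple. While some class $[x]_{ab}$ violates a condition, record that class and append $bx$ to $a$. Give a step of kind (i) weight 1, and a step of kind (ii) weight $\lfloor\deg(x)/p\rfloor$. A step of weight $w$ appends at most $4w$ entries.

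A later recorded class is contained in, or disjoint from, each earlier one. It also omits the earlier chosen element, which has become a parameter. From each recorded class remove all later classes of the same kind. Within each kind, the remaining sets are disjoint and nonempty. Their sizes are divisible by $p^2$ for kind (i), and by $p$ for kind (ii).

There are at most $2m_0$ elements in the enlarged structure, so kind (i) has total weight at most $2m_0/p^2$. A remaining set of kind (ii) and weight $w$ has degree sum at least $p^2w$. Thus kind (ii) has total weight at most $2m_1/p^2$.

The total weight is therefore at most $M$ after every step, and the process stops. Inductively, all tuples inspected have length at most $4M+M+3\le r$. ∎

Choose $a'$ of the same type as $a$. Both conditions hold over $a'$ as well. **From now on all types include $a$ or $a'$, which we suppress.** At least $M+7$ entries remain available. The longest tuples below occur in Lemma 12, with at most $M+4$ entries in its first case and seven in its second.

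### A.3 Components and averaging matrices

**Lemma 9 (Naming one element).** *Suppose $|b|\le3$ and $b$ contains an element $x$ of a component $K$. Every class over $b$ that meets $K$ lies in $K$ and has size prime to $p$.*

*Proof.* The set $K$ is $b$-definable, and $\{x\}$ is a class. If classes $C_1,C_2\subseteq K$ are joined by an edge, counting edges gives $|C_1|e_1=|C_2|e_2$ with $1\le e_1,e_2<p$. Now use the connectedness of $K$. ∎

For $b,b'$ of the same type, define an $\Omega'\times\Omega$ matrix by

$$\Phi_{b',b}(y',y)=\begin{cases}1/|[y]_b|,&\operatorname{tp}(b'y')=\operatorname{tp}(by),\\0,&\text{otherwise.}\end{cases}$$

The same definition applies within one structure.

**Lemma 10 (Averaging identities).**

*(a) If $Z$ is $b$-definable with transport $Z'$, then $\Phi_{b',b}Z=Z'\Phi_{b',b}$.*

*(b) For fixed $x$, the average of $\Phi_{b'x',bx}$ over all $x'$ with $\operatorname{tp}(b'x')=\operatorname{tp}(bx)$ is $\Phi_{b',b}$. The same holds with $x'$ fixed and $x$ varying.*

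*Proof.* In (a), both $(y',y)$ entries equal the mean of $Z$ on $C\times[y]_b$, where $C$ is the class corresponding to $y'$. In (b), the entry is zero unless $\operatorname{tp}(b'y')=\operatorname{tp}(by)$. In that case it is $|[x]_{by}|/(|[x]_b||[y]_{bx}|)$, which equals $1/|[y]_b|$ by (5). ∎

### A.4 Semisimple pieces

**Lemma 11 (Semisimple pieces).** *Let $S\subseteq\Omega$ be $b$-definable, with $|b|\le3$. Suppose all classes in $S\times S$ over $b$ have size prime to $p$. Let $\Lambda$ be the algebra of integral $b$-definable $S\times S$ matrices. It acts on $R^{S'}$ by transport to $b'$.*

*(a) Every $\Lambda$-lattice is projective, and $R^S\cong R^{S'}$.*

*(b) The $S'\times S$ blocks of the matrices $\Phi_{b'u',bu}$, for $u\in S$ and $u'\in S'$ of matching type, span $\operatorname{Hom}_\Lambda(R^S,R^{S'})$ over $R$.*

*(c) Let $\Theta$ be a $b$-definable set of pairs such that all classes in $S\times\Theta$ have size prime to $p$. Every integral $b$-definable $S\times\Theta$ matrix $W$ can be written as $\sum_i WB_iC_i$, with $B_i$ and $C_i$ integral and $b$-definable, of shapes $\Theta\times S$ and $S\times\Theta$.*

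*Proof.* (a) The indicator matrices $Z_\rho$ of the pair classes are a basis of $\Lambda$, and $\operatorname{tr}(Z_\rho Z_\sigma^{\mathsf T})=|\rho|\,\delta_{\rho\sigma}$. Thus the trace form on $\Lambda/p\Lambda$ is nondegenerate. A radical element is orthogonal to everything, so $\Lambda/p\Lambda$ is semisimple.

By idempotent lifting, the reduction of any lattice is also the reduction of a projective module. Nakayama's lemma and equality of ranks identify the two. Hence lattices are projective and determined by their reductions. Each idempotent of $\Lambda$ has the same trace, and so the same rank, on $R^S$ and $R^{S'}$. Their reductions therefore have isotypic parts of equal dimensions.

(b) Write $\Phi_{u'u}$ for these blocks and $e_u$ for the standard basis vectors. The blocks are integral, and are $\Lambda$-linear by Lemma 10. The matrix $\Phi_{uu}$ projects onto $\Lambda e_u$. Moreover $\Phi_{u'u}=\Phi_{u'u}\Phi_{uu}$ and $\Phi_{u'u}e_u=e_{u'}$.

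A homomorphism $T$ preserves classes. Evaluation at $e_u$ therefore gives
$$T\Phi_{uu}=\sum_{u'}T(u',u)\,\Phi_{u'u}.$$
The map $v\mapsto(\Phi_{uu}v)_{u\in S}$ is injective modulo $p$, because $(\Phi_{uu}v)(u)=v(u)$. Its cokernel is a lattice, so the map splits by (a). Thus $1=\sum_uT_u\Phi_{uu}$ for some $\Lambda$-endomorphisms $T_u$. Apply the displayed identity to each $TT_u$.

(c) The matrices $W$ form a left $\Lambda$-lattice, which is projective. A dual basis gives $W=\sum_i\lambda_i(W)C_i$, with each $\lambda_i$ a $\Lambda$-linear map into $\Lambda$. The trace pairing between definable $S\times\Theta$ and $\Theta\times S$ matrices is unimodular. So there is $B_i$ with $\operatorname{tr}(WB_i)=\operatorname{tr}\lambda_i(W)$ for all $W$. Replacing $W$ by $ZW$, for arbitrary $Z\in\Lambda$, shows that $WB_i=\lambda_i(W)$. ∎

## B INTEGRAL AVERAGING

**Lemma 12 (Integral averaging).** *Let $|b|\le2$ and $\delta\ge p$, and put $S=\{d\in\Omega:\deg d\ge\delta\}$. Let $F$ be a class over $b$, consisting of non-heavy elements or of components. Suppose each member of $F$ is adjacent to an element of degree exactly $\delta$. Then there is $\mu\in R^F$ such that*

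$$\sum_{x\in F}\mu(x)\,G(d,x)=\frac1{|F|}\sum_{x\in F}G(d,x)\qquad(d\in S)$$

*for every $b$-definable $S\times F$ matrix $G$.*

We suppress $b$ in the proof. If $p\nmid|F|$, take $\mu$ uniform. Otherwise $p$ divides $|F|$ exactly once, by Lemma 8(i). We distinguish two cases.

### B.1 The case $|S|\ge p$

Put $t=\lfloor\delta/p\rfloor$. The degree sum of $S$ is at least $p^2t$, so $t\le M$. Hence $t(d)\ge t$ for all $d\in S$.

Call $x,y\in F$ *twins* if $\operatorname{tp}(xd)=\operatorname{tp}(yd)$ for every $d\in S$. This depends only on $\operatorname{tp}(xy)$, so all twin sets have a common size $\omega$. If $p\mid\omega$, the number of twin sets is prime to $p$. The uniform weight on one representative of each is then the required $\mu$.

Suppose instead that $p\nmid\omega$. Fix $x\in F$ and an adjacent element $d_1$ of degree $\delta$. Given $d_1,\dots,d_j\in S$, put
$$C_j=\{y\in F:\operatorname{tp}(yd_i)=\operatorname{tp}(xd_i)\text{ for all }i\le j\}.$$
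Every member of $C_1$ is adjacent to $d_1$, so $|C_1|\le\delta$.

For $j\le t+1$, Lemma 8(ii) shows that the class of the tuple $(d_1,\dots,d_j)$ has size prime to $p$. By (5), every class in $F$ over this tuple has size divisible by $p$. Hence $p\mid|C_j|$, and $C_j$ is larger than the twin set of $x$. Choose $d_{j+1}$ separating $x$ from another member of $C_j$.

We obtain positive multiples $|C_1|>\dots>|C_{t+1}|$ of $p$. This gives $|C_1|\ge(t+1)p>\delta$, a contradiction.

### B.2 The case $|S|<p$

**Blocks.** Call $x,y\in F$ *close* if $p\nmid|[y]_x|$. This relation is symmetric by (5). Its connected components are the *blocks*. Powers of its matrix are definable, so lying in the same block is definable. All blocks therefore have a common size $\beta$.

The complement of the block of $x$ is a union of classes over $x$, each of size divisible by $p$. Thus $p$ divides $\beta$ exactly once, and the number of blocks is prime to $p$. Let $P$ be the $F\times F$ matrix that averages within blocks.

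**Claim.** *For every integral definable $S\times F$ matrix $G$, there is an integral definable block-diagonal matrix $Q$, with column sums one, such that $GQ=GP$.*

The column sums of $G$ are all equal. Adding the all-ones matrix if necessary, we may assume they are nonzero. Then $GQ=GP$ forces the column sums of $Q$ to be one, and the identity follows for the original $G$ too.

Fix $x$ in a block $B$. Write $G_y$ for column $y$, and $\bar G=\beta^{-1}\sum_{y\in B}G_y$. It suffices to express $\bar G$ as an integral combination of the *class sums* $\sum_{y\in C}G_y$, where $C\subseteq B$ is a class over $x$. The coefficients give column $x$ of $Q$, and transport gives the other columns.

Suppose there is no such expression. Then some $f\in\mathbb Q_p^S$ has integral product with every class sum, while $f\cdot\bar G\notin R$. All these vectors are $x$-definable. Averaging $f$ on the classes over $x$ preserves the products, so we may take $f$ to be $x$-definable.

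**Integrality on the whole block.** For $y\in B$, let $L_y$ be the $R$-span of the columns of all products $GZ$. Here $Z$ ranges over the integral $y$-definable $F\times S$ matrices that vanish outside the rows in $B$. Taking $Z=e_y\mathbf 1^{\mathsf T}$ shows that $G_y\in L_y$.

The functional $f$ is integral on $L_x$. Indeed, $f^{\mathsf T}GZ$ is constant on each class $C\subseteq S$ over $x$. Its sum on $C$ is $f^{\mathsf T}G(Z\mathbf 1_C)$, and $G(Z\mathbf 1_C)$ is an integral combination of class sums. Since $|C|<p$, each entry is integral.

Next, $L_z\subseteq L_y$ whenever $z$ is close to $y$. Consider column $d$ of a product $GZ$ defining $L_z$. The class $\Theta=[(z,d)]_y$ has size $|[z]_y|\,|[d]_{yz}|$, which is prime to $p$. Form an $F\times\Theta$ matrix $\tilde Z$ whose column $(z_1,d_1)$ is column $d_1$ of the transport of $Z$ to $z_1$. It is integral, $y$-definable and zero outside the rows in $B$.

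Because $|S|<p$, all classes in $S\times S$ and $S\times\Theta$ over $y$ have size prime to $p$. Lemma 11(c) gives
$$G\tilde Z=\sum_iG(\tilde ZB_i)\,C_i .$$
Every column on the right lies in $L_y$, proving the inclusion. Connectedness of $B$ now gives $G_y\in L_x$ for all $y\in B$. In particular, every $f\cdot G_y$ with $y\in B$ is integral.

**A trace contradiction.** Let $f_z$ be the transport of $f$ to $z\in B$, and define
$$H(z,y)=f_z\cdot G_y\qquad(z,y\in B).$$
This is one block of a definable block-diagonal matrix. Its row $x$ is integral, so $H$ is integral. Its rank is at most $|S|<p$.

Every row sum of $H$ equals $\beta f\cdot\bar G$. This number is integral, $p$ divides $\beta$ exactly once, and $f\cdot\bar G\notin R$. The row sum is therefore a unit, and $H$ has a nonzero eigenvalue modulo $p$.

Every power of $H$ has constant diagonal. Since $p\mid\beta$, we have $\operatorname{tr}H^j\equiv0\pmod p$ for all $j\ge1$. By the Vandermonde determinant, each nonzero eigenvalue modulo $p$ has algebraic multiplicity divisible by $p$. This is impossible for a matrix of rank less than $p$. The claim follows.

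**All matrices at once.** A matrix $Q$ as in the claim has constant row sums, which must equal one. Hence $QP=PQ=P$. Let $G_1,\dots,G_h$ now denote the indicator matrices of the classes in $S\times F$. Choose $Q_i$ successively by applying the claim to $G_iQ_1\cdots Q_{i-1}$.

The product $Q=Q_1\cdots Q_h$ satisfies $G_iQ=G_iP$ for every $i$. Choose one column of $Q$ from each block, and let $\mu$ be their average. It is integral because the number of blocks is prime to $p$. This proves Lemma 12. ∎

## C GLUING

Regard $V=R^\Omega$ and $V'=R^{\Omega'}$ as lattices acted on by the relation matrices and by the projection $e$ onto the heavy coordinates.

### C.1 Extension from the heavy part

**Proposition 13 (Extension).** *If $u\in D$ and $u'\in D'$ have the same type, there is a homomorphism $T:V\to V'$ whose $D'\times D$ block equals that of $\Phi_{u',u}$.*

*Proof.* That block is integral by Lemma 8(ii). We define the other blocks separately for each class $\mathcal C$ of components over $u$ and its counterpart $\mathcal C'$.

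If these components have no heavy neighbour, use zero blocks. Otherwise let $\delta$ be the least degree of a heavy neighbour, which is constant on $\mathcal C$. Put $S=\{d:\deg d\ge\delta\}$. Write $\varphi$ and $\varphi_{K'K}$ for the $S'\times S$ blocks of $\Phi_{u',u}$ and $\Phi_{u'K',uK}$.

*One pair of components.* Fix $K\in\mathcal C$ and $K'\in\mathcal C'$. Choose $x\in K$ adjacent to an element of degree $\delta$. Apply Lemma 12 over $(u',K')$ to the class of elements $x'$ corresponding to $x$. With the resulting weights, put
$$\Psi=\sum_{x'}\mu(x')\,\Phi_{u'K'x',uKx}.$$
For each fixed $d\in S$, the summand's entry at $(d',d)$ is a definable function of $(d',x')$. Thus the $S'\times S$ block of $\Psi$ is $\varphi_{K'K}$, by Lemmas 12 and 10(b). Its $K'\times K$ block $\psi_{K'K}$ is integral by Lemma 9.

The matrix $\Psi$ is block diagonal for the partition into $K$, $S$ and the rest. Lemma 10(a) therefore gives, for every relation matrix $A$,
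$$\psi_{K'K}A_{KK}=A'_{K'K'}\psi_{K'K},\qquad A'_{S'K'}\psi_{K'K}=\varphi_{K'K}A_{SK},\qquad \psi_{K'K}A_{KS}=A'_{K'S'}\varphi_{K'K}.\tag{6}$$

*Coupling the components.* We seek an integral $\mathcal C'\times\mathcal C$ matrix $w$ with
$$\sum_{K'}w(K',K)\,\varphi_{K'K}=\varphi\quad\text{for each }K,\qquad\sum_{K}w(K',K)\,\varphi_{K'K}=\varphi\quad\text{for each }K'.\tag{7}$$
By Lemma 10(b), the constant matrix $w_0$ with entries $1/|\mathcal C|$ is a rational solution.

Let $E$ have columns $K\in\mathcal C$ and rows $(d,\tau)$, where $d\in S$ and $\tau$ is a type. Its entry indicates whether $\operatorname{tp}(uKd)=\tau$. Define $E'$ likewise. The first condition in (7) depends only on $E'w$, and the second only on $wE^{\mathsf T}$.

The kernel of $E$ in $R^{\mathcal C}$ is a direct summand. Choose an integral idempotent $\Pi$ with this kernel, and choose $\Pi'$ similarly. By Lemma 12 over $u$, the uniform vector on $\mathcal C$ differs from an integral vector by an element of $\ker E$. The same holds on $\mathcal C'$. Hence $w_0\Pi^{\mathsf T}$ and $\Pi'w_0$ are integral.

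Following the formula of Penrose (1955) for two simultaneous matrix equations, set
$$w=\Pi'w_0+w_0\Pi^{\mathsf T}-\Pi'w_0\Pi^{\mathsf T}=w_0-(1-\Pi')\,w_0\,(1-\Pi)^{\mathsf T}.$$
The first expression is integral. The second shows that $E'w=E'w_0$ and $wE^{\mathsf T}=w_0E^{\mathsf T}$. So (7) holds.

*The extension.* Put $T_{K'K}=w(K',K)\psi_{K'K}$, and let all unspecified blocks be zero. Then $T$ commutes with $e$. The equation $TA=A'T$ holds between heavy coordinates by Lemma 10(a), and between components by the first identity in (6). All heavy neighbours of $K$ lie in $S$, and (6)–(7) give
$$\sum_{K'}A'_{S'K'}T_{K'K}=\varphi A_{SK},\qquad\sum_KT_{K'K}A_{KS}=A'_{K'S'}\varphi .$$
These are the two remaining block equations. ∎

### C.2 Cancellation

*Proof of Theorem 4.* For a lattice $U$, let $U^\circ=(1-e)U$, with operators $(1-e)A(1-e)$ and with $e$ acting as zero. This operation respects direct sums and isomorphisms. It fixes every lattice on which $e=0$.

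First, $V^\circ\cong V'^\circ$. Match the components by type. In each matched pair, choose $x\in K$ and $x'\in K'$ of the same type. Lemma 9, over $x$ and over $xy$, shows that all classes in $K\times K$ over $x$ have size prime to $p$. Lemma 11(a) then identifies $R^K$ with $R^{K'}$. If $D$ is empty, this already gives $V\cong V'$.

Otherwise, Lemma 8(ii) lets us apply Lemma 11 to $S=D$. We obtain an isomorphism $R^D\to R^{D'}$. Both it and its inverse are integral combinations of averaging matrices. Proposition 13 extends them to homomorphisms $T:V\to V'$ and $T':V'\to V$.

Fitting's decomposition for $T'T$ gives $V=V_1\oplus V_0$, where $T'T$ is invertible on $V_1$ and nilpotent modulo $p$ on $V_0$. Since $T'T$ is the identity on $eV$, we have $eV_0=0$. The restriction of $T$ to $V_1$ has a left inverse, so $V'\cong V_1\oplus V_0'$. Comparing the ranks of $e$ gives $eV_0'=0$. Therefore
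$$V_1^\circ\oplus V_0\ \cong\ V^\circ\ \cong\ V'^\circ\ \cong\ V_1^\circ\oplus V_0'.$$
Krull–Schmidt cancellation gives $V_0\cong V_0'$, and hence $V\cong V'$.

Finally, the equations $TA=A'T$ have integer coefficients. Their solutions over $R$ are $R$-combinations of integer solutions. Replacing the coefficients by integers congruent modulo $p$ keeps the determinant prime to $p$. ∎

## D SMALL WITNESSES

### D.1 Presentations and coefficient homology

We realize presentations by the discs of Anonymous (2027, Definition 23). Take a bouquet of three-edge circles, one per generator, with common vertex $o$. A relator of length $\ell$ traces a closed walk $y_0,\dots,y_{3\ell-1}$ whose consecutive vertices are distinct. Add private vertices $a_0,\dots,a_{3\ell-1},h$ and, with cyclic indices, the triangles
$$\{a_i,a_{i+1},y_{i+1}\},\qquad\{a_i,y_i,y_{i+1}\},\qquad\{h,a_i,a_{i+1}\}.$$
This attaches a disc along the walk and adds $24\ell+1$ cells. The complex is connected, and its first homology is the presented abelian group. It is pure when every generator occurs in a relator. We write relators additively, with a fixed order of terms.

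To name a multiple $nx$, write $n$ in binary as $1b_1\cdots b_\ell$. Put $x_0=x$, and add generators $x_j$ with relators $x_j=2x_{j-1}+b_jx$. Then $x_\ell=nx$, and the group is unchanged. This *multiplier* uses $O(1+\log n)$ cells.

**Lemma 14 (Coefficient comparison).** *Let two connected 2-complexes have equal cell counts in each dimension and satisfy (3). Their chain complexes are isomorphic over every commutative ring in which $p$ is invertible or $p^{s-1}=0$. Their first homology over $\mathbb Z/p^s$ differs.*

*Proof.* Smith normal form splits each integral chain complex into copies of $\mathbb Z$ and two-term complexes $\mathbb Z\to\mathbb Z$. The cell counts and (3) determine the multiplicities. The decompositions differ in one summand, whose map is $p^s$ on one side and $p^{s-1}$ on the other. Over the stated rings, both maps are invertible or both are zero. Tensoring (3) with $\mathbb Z/p^s$ gives groups of different orders. ∎

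The lemma covers every field, since $s\ge2$.

### D.2 Arbitrary order

**Proposition 15.** *For every prime $p$, $s\ge2$ and $r\ge1$, there are $\mathsf C^r$-equivalent connected pure simplicial 2-complexes with $O(rp^2+s\log p)$ cells that satisfy the hypotheses of Lemma 14.*

*Proof.* For an absolute $\eta>0$ and all large even $n$, there is a cubic graph on $n$ vertices in which every set $U$ of at most $n/2$ vertices has at least $\eta|U|$ outgoing edges (Bollobás, 1988). Choose such a graph $\Gamma$ with $n=O(r)$ and $\eta n/2>3r$.

Deleting at most $3r$ edges leaves a component with more than $n/2$ vertices, called the *giant*. Otherwise the component boundaries would total at least $\eta n>6r$. Orient $\Gamma$, with incidence signs $\sigma(v,e)$, and fix a vertex $v_0$.

*The presentation.* For $\varepsilon:V(\Gamma)\to\mathbb Z/p$, take generators $t,g,g'$ and $z_{e,i}$, where $e\in E(\Gamma)$ and $i\in\mathbb Z/p$. Impose
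$$z_{e,i+1}=z_{e,i}+t,\tag{8}$$
$$\sum_{e\ni v}\sigma(v,e)\,z_{e,i_e}=0\quad\text{whenever}\quad\sum_{e\ni v}\sigma(v,e)\,i_e=\varepsilon(v).\tag{9}$$
Using multipliers, also impose $p^{s-1}g=t$ and $p^sg'=0$. Let $X$ realize $\varepsilon=0$ and $Y$ realize $\varepsilon=\mathbf 1_{v_0}$. Each vertex contributes $p^2$ relators of length three. The cell counts therefore agree and have the stated order.

*Homology.* Relations (8) say that $pt=0$ and $z_{e,i}=z_{e,0}+it$. Relations (9) reduce to
$$\sum_{e\ni v}\sigma(v,e)\,z_{e,0}+\varepsilon(v)\,t=0 .$$
Their sum is $(\sum_v\varepsilon(v))t=0$. The other $n-1$ relations eliminate the generators on a spanning tree and leave $b=n/2+1$ free generators. Thus $g$ generates a summand of order $p^s$ in $X$ and of order $p^{s-1}$ in $Y$. This proves (3).

*Equivalence.* An edge $e$ *owns* the cells of the circles $z_{e,i}$ other than $o$, and the private cells of its discs (8). A vertex owns the private cells of its discs (9). All other cells are *fixed*. The *support* of a cell is its owning edge, the three edges at its owning vertex, or the empty set.

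For $f:E(\Gamma)\to\mathbb Z/p$, put $\partial f(v)=\sum_{e\ni v}\sigma(v,e)f(e)$. Suppose $\partial f=\mathbf 1_{v_0}-\mathbf 1_w$. The shift $z_{e,i}\mapsto z_{e,i+f(e)}$ induces an isomorphism $\theta_f$ between $I(X)$ and $I(Y)$ after the cells owned by $w$ are removed. The image of a cell depends only on the values of $f$ on its support.

We use the $r$-pebble bijection game, which characterizes $\mathsf C^r$-equivalence (Hella, 1996). Duplicator keeps such $f,w$, with all pebbled pairs following $\theta_f$. She also keeps $w$ in the giant left after deleting the supports of the pebbled cells. In particular, $w$ owns no pebbled cell. Initially $f=0$ and $w=v_0$.

Lifting a pebble preserves this invariant. For each owner $\xi$, choose $w_\xi$ in the giant left after also deleting the support of the cells of $\xi$. Then $w_\xi\ne\xi$, and $w_\xi$ lies in the previous giant. Change $f$ by $\pm1$ along a path from $w$ to $w_\xi$ in that giant, obtaining $f_\xi$ with $\partial f_\xi=\mathbf 1_{v_0}-\mathbf 1_{w_\xi}$. No pebbled cell changes its image.

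Duplicator maps the cells owned by $\xi$ using $\theta_{f_\xi}$, and maps fixed cells identically. This is a bijection, and every choice by Spoiler restores the invariant. ∎

The circle $\gamma$ of $g$ is fixed throughout the game, so its cells may be marked. The cycle $p^{s-1}\gamma$ bounds integrally in $Y$ and not in $X$.

For Corollary 6, read (8)–(9) over $\mathbb F_p$ with $t=1$. The system for $\varepsilon=0$ has the solution $z_{e,i}=i$. The system for $\varepsilon=\mathbf 1_{v_0}$ implies $1=0$. The same strategy applies with variables and equations in place of circles and discs.

### D.3 Order one

**Proposition 16.** *For every prime $p$ and $s\ge2$, there are connected pure simplicial 2-complexes with equal $\mathsf{Obs}_1$ and $O(s\log p)$ cells that satisfy the hypotheses of Lemma 14.*

*Proof.* For $p=2$, use Proposition 15 with $r=4$. For odd $p$, put
$$\alpha=p^{s-1}(p+1)/2,\qquad\beta=p^{s-1}(p-1)/2 .$$
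Take generators $x^0,x^1$, and multipliers naming $u^j=\alpha x^j$ and $v^j=\beta x^j$. Impose $u^j+v^{j+\varepsilon}=0$ for $j\in\mathbb Z/2$. Let $X$ and $Y$ realize $\varepsilon=0$ and $\varepsilon=1$.

After eliminating the multipliers, the relation matrices are
$$\begin{pmatrix}p^s&0\\0&p^s\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\alpha&\beta\\\beta&\alpha\end{pmatrix}.$$
The second has entry gcd $p^{s-1}$ and determinant $p^{2s-1}$. Hence (3) holds with $b=0$.

Exchanging superscripts is an automorphism of both complexes. Its orbits correspond between $X$ and $Y$, with equal sizes. The number of facets that a cell has in each orbit is independent of $\varepsilon$. Double counting gives the same conclusion for cofacets. The two mediator multisets are obtained by composing these incidences. By induction, local colours are constant on orbits and agree on corresponding orbits. Thus $\mathsf{Obs}_1(X)=\mathsf{Obs}_1(Y)$. ∎
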